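# A Short Proof of the Iteration Bound for a Full Nesterov-Todd Step Infeasible Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

*We give a short, self-contained proof of Kheirfam's iteration bound for a full Nesterov-Todd step infeasible interior-point algorithm for semi-definite optimization. As in the original theorem, an optimal pair with zero duality gap and $X^*+S^*\preceq\xi E$ is assumed to exist, where $\xi E$ is the starting matrix. The algorithm, its parameters and the constant $160/3$ are unchanged. The only amendment is that two steps are allowed when the bound is smaller than two, and we show that this is necessary. The proof rests on the matrix arithmetic-geometric mean inequality, which gives one estimate for both feasibility and centering steps. It also shows that the bound can be halved at the price of seven additional steps.*

**Keywords:** *Semi-definite optimization, Infeasible interior-point method, Full Nesterov-Todd step, Arithmetic-geometric mean inequality.*

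## 1. Introduction

Let $S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $A\bullet B=\mathrm{Tr}(AB)$ and identity $E$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. If a matrix $A$ has real eigenvalues, they are listed as $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$.

Given linearly independent $A_1,\dots,A_m\in S^n$, write $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^Ty=\sum_i y_iA_i$. For $b\in R^m$ and $C\in S^n$, the primal and dual semi-definite optimization (SDO) problems are

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\tag{P}$$

$$\max\{b^Ty:\ \mathcal A^Ty+S=C,\ S\succeq0\}.\tag{D}$$

The residuals of a triple $(X,y,S)$ are $r_p=b-\mathcal AX$ and $r_d=C-\mathcal A^Ty-S$. Its *error* is $\max\{X\bullet S,\|r_p\|,\|r_d\|\}$. It is an *$\varepsilon$-solution* if $X,S\succeq0$ and its error is at most $\varepsilon$.

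We use the Nesterov-Todd (NT) scaling [9]. For $X,S\succ0$ and $\mu>0$, let $D$ be the unique positive definite matrix with $D^2SD^2=X$. For displacements $\Delta X,\Delta S\in S^n$, put

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\,\Delta S\,D}{\sqrt\mu}.$$

The proximity measure is $\sigma=\sigma(X,S;\mu)=\|E-V\|$. Since $V^2$ is similar to $XS/\mu$, we have

$$\lambda_i(V)=\sqrt{\lambda_i(XS)/\mu}\in[1-\sigma,1+\sigma],\qquad X\bullet S=\mu\|V\|^2.\tag{1}$$

All steps considered here satisfy

$$D_X+D_S=E-V.\tag{2}$$

Infeasible interior-point methods (IIPMs) with full steps were introduced by Roos [11] for linear optimization and carried over to SDO by Mansouri and Roos [8]. Kheirfam [5] used (2) for both feasibility and centering steps. His main result [5, Theorem 17] is a bound of $\frac{160}{3}n\log(M/\varepsilon)$ steps, where $M$ is the error of the starting point, under assumption (7) below. Simplified analyses of related methods were given by Zhang, Sun and Xu [14] and by Kheirfam [6]. Another line of work changes the algorithm so that centering steps disappear; see Roos [12] for linear optimization, Pirhaji et al. [10] for SDO, and Zangiabadi et al. [13] for symmetric cones.

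Here we keep the algorithm of [5] and replace its analysis. The only earlier proof of this particular theorem known to us is the one in [5]. It passes through sixteen lemmas and corollaries, and it imports four lemmas from [3], two from [8], and its main estimate of the feasibility direction from [4]. It obtains positivity by following a determinant along the step. It estimates proximity through skew-symmetric perturbations, separately for the two kinds of steps.

Our proof starts from the observation that, by (2), the two scaled new iterates have arithmetic mean $(E+V)/2$. They are therefore positive definite as soon as their difference is small. By the arithmetic-geometric mean inequality of Bhatia and Kittaneh [1], each eigenvalue of the new $V$ is at most the corresponding eigenvalue of this mean. *As all the deviations have the same sign, a single trace identity controls them.* The determinant argument and the skew-symmetric estimates are no longer needed, and the analysis of centering takes one line. We use only the NT scaling and standard linear algebra, and we include the short proof of the inequality from [1].

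Two other ingredients are borrowed. Working with $D_X-D_S$ is a familiar device; see, e.g., Darvay [2]. Comparing the iterate with a convex combination of the starting point and an optimal solution is standard for IIPMs [7, 8, 15], and Lemma 3 is a compact form of that argument. We are not aware of an earlier use of [1] in the manner of Lemma 2.

Section 2 treats a single step. Section 3 states the algorithm and proves the iteration bound, and Section 4 concludes.

## 2. Analysis of a Full NT Step

### 2.1. A Basic Inequality

**Lemma 1** (Bhatia and Kittaneh [1]). *If $Y,Z\in S^n$ are positive definite, then*

$$\sqrt{\lambda_i(YZ)}\le\lambda_i\Big(\frac{Y+Z}{2}\Big),\qquad i=1,\dots,n.$$

**Proof.** We recall the known block-matrix argument. With $B=Y^{1/2}Z^{1/2}$ and the $n\times2n$ matrices $K_\pm=[\,Y^{1/2},\ \pm Z^{1/2}\,]$,

$$2\begin{bmatrix}0&B\\B^T&0\end{bmatrix}=K_+^TK_+-K_-^TK_-\preceq K_+^TK_+.$$

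The $n$ largest eigenvalues on the left are twice the singular values of $B$, that is, $2\sqrt{\lambda_i(YZ)}$. The $n$ largest on the right are the eigenvalues of $K_+K_+^T=Y+Z$. The claim follows because eigenvalues are monotone with respect to $\preceq$. $\square$

### 2.2. The Effect of One Step

Let $X^+=X+\Delta X$ and $S^+=S+\Delta S$, where $\Delta X,\Delta S\in S^n$ satisfy (2). Set

$$H=\tfrac12(E+V),\qquad Q=\tfrac12(D_X-D_S).$$

Then $V+D_X=H+Q$ and $V+D_S=H-Q$, so

$$X^+=\sqrt\mu\,D(H+Q)D,\qquad S^+=\sqrt\mu\,D^{-1}(H-Q)D^{-1}.\tag{3}$$

**Lemma 2.** *If $\sigma=\sigma(X,S;\mu)<1$ and $\|Q\|\le\frac12$, then $X^+,S^+\succ0$ and*

$$\sigma(X^+,S^+;\mu)\le\frac\sigma2+\frac{\|Q\|^2}{1-\sigma/2},\tag{4}$$

$$\sqrt{X^+\bullet S^+}\le\tfrac12\big(\sqrt{X\bullet S}+\sqrt{n\mu}\,\big).\tag{5}$$

**Proof.** Let $h_i=\lambda_i(H)$. By (1), $h_i\ge1-\sigma/2>\|Q\|$. Hence $H\pm Q\succ0$, and $X^+,S^+\succ0$ by (3).

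Let $v_i=\sqrt{\lambda_i(X^+S^+)/\mu}$. By (3), $X^+S^+/\mu$ is similar to $(H+Q)(H-Q)$. Applying Lemma 1 to $H\pm Q$, and taking the trace of their product, we get

$$v_i\le h_i\ \text{ for all }i,\qquad\sum_i(h_i^2-v_i^2)=\|Q\|^2.\tag{6}$$

Consequently,

$$\|h-v\|\le\sum_i(h_i-v_i)=\sum_i\frac{h_i^2-v_i^2}{h_i+v_i}\le\frac{\|Q\|^2}{1-\sigma/2}.$$

With $e$ the all-one vector, $\sigma(X^+,S^+;\mu)=\|e-v\|$ and $\|e-h\|=\|E-H\|=\sigma/2$. The triangle inequality gives (4). Finally, $\|v\|\le\|H\|\le\frac12(\|V\|+\sqrt n)$, and multiplying by $\sqrt\mu$ gives (5). $\square$

## 3. The Full NT Step IIPM

### 3.1. Description of the Algorithm

As in [5, Section 3.1], we assume from now on that (P) and (D) have optimal solutions $X^*$ and $(y^*,S^*)$ such that, for a given $\xi>0$,

$$X^*\bullet S^*=0,\qquad X^*+S^*\preceq\xi E.\tag{7}$$

The starting point is $(\xi E,0,\xi E)$. Its residuals are denoted by $r_p^0$ and $r_d^0$, and its error is

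$$M=\max\{n\xi^2,\|r_p^0\|,\|r_d^0\|\}.$$

For $0<\nu\le1$, call $(X,y,S)$ *$\nu$-feasible* if $X,S\succ0$, $r_p=\nu r_p^0$ and $r_d=\nu r_d^0$. We always take $\mu=\nu\xi^2$. For $t\ge 0$, a *$t$-step* adds to such a triple the solution of

$$\mathcal A\Delta X=t\nu r_p^0,\qquad\mathcal A^T\Delta y+\Delta S=t\nu r_d^0,\qquad D_X+D_S=E-V.\tag{8}$$

It multiplies both residuals by $1-t$.

The square linear system (8) has a unique solution. Indeed, a solution of the homogeneous system has $D_X\bullet D_S=0$ and $D_X=-D_S$. Thus $\Delta X=\Delta S=0$, and $\Delta y=0$ by the independence of the $A_i$.

The following is Algorithm 1 of [5], with the parameter values chosen there. The cases $t=\theta$ and $t=0$ of (8) are the systems (23) and (10) of that paper.

**Algorithm 1.**

```
Input: ε > 0 and ξ > 0;  θ = 3/(20n),  τ = 1/8.
(X, y, S) := (ξE, 0, ξE);  ν := 1;  μ := ξ²;
while the error of (X, y, S) exceeds ε do
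    feasibility step: take a θ-step;
    update: ν := (1 − θ)ν;  μ := (1 − θ)μ;
    while σ(X, S; μ) > τ do
        centering step: take a 0-step;
    end
end
```

A pass through the outer loop is a *main iteration*. A step of either kind is an *inner iteration*.

### 3.2. Upper Bound for $\|Q\|$

**Lemma 3.** *For a $t$-step from a $\nu$-feasible triple with $\sigma=\sigma(X,S;\mu)<1$,*

$$\|Q\|\le\frac\sigma2+tn\,\frac{1+(1+\sigma)^2}{1-\sigma}.$$

**Proof.** By (7), $F=\nu(\xi E-X^*)$ and $G=\nu(\xi E-S^*)$ are positive semi-definite. So are their scaled versions $U=D^{-1}FD^{-1}/\sqrt\mu$ and $W=DGD/\sqrt\mu$. Put $\hat X=X^*+F$ and $\hat S=S^*+G$.

Feasibility of $(X^*,y^*,S^*)$ gives $\nu r_p^0=-\mathcal AF$ and $\nu r_d^0=\nu\mathcal A^Ty^*-G$. Hence $\Delta X+tF$ and $X-\hat X$ lie in the kernel of $\mathcal A$, while $\Delta S+tG$ and $S-\hat S$ lie in the range of $\mathcal A^T$. These subspaces are orthogonal, so

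$$(D_X+tU)\bullet(D_S+tW)=0,\qquad(X-\hat X)\bullet(S-\hat S)=0.\tag{9}$$

The sum and the difference of two orthogonal vectors have the same norm. The first relation in (9) therefore gives $\|2Q+t(U-W)\|=\|E-V+t(U+W)\|$, whence

$$\|Q\|\le\frac\sigma2+t(\|U\|+\|W\|)\le\frac\sigma2+t\,\mathrm{Tr}(U+W).\tag{10}$$

Using in turn $V\succeq(1-\sigma)E$, the inequalities $F\preceq\hat X$ and $G\preceq\hat S$, and the second relation in (9), we find

$$\begin{aligned}\mu(1-\sigma)\,\mathrm{Tr}(U+W)&\le\mu\,V\bullet(U+W)=S\bullet F+X\bullet G\\&\le S\bullet\hat X+X\bullet\hat S=X\bullet S+\hat X\bullet\hat S.\end{aligned}$$

Here $X\bullet S\le n\mu(1+\sigma)^2$ by (1), and (7) gives

$$\hat X\bullet\hat S=\nu(1-\nu)\xi\,\mathrm{Tr}(X^*+S^*)+\nu^2n\xi^2\le\nu n\xi^2=n\mu.$$

Substituting the resulting bound on $\mathrm{Tr}(U+W)$ into (10) proves the lemma. $\square$

### 3.3. Analysis of a Main Iteration

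**Lemma 4.** *Algorithm 1 is well defined, every step satisfies (5), and every main iteration has at most four inner iterations.*

**Proof.** Suppose that a main iteration starts from a $\nu$-feasible triple with $\sigma\le\frac18$, as the first one does. For the feasibility step, Lemma 3 gives

$$\|Q\|\le\frac1{16}+\frac3{20}\cdot\frac{145}{56}<\frac12.$$

By Lemma 2, the new triple is $(1-\theta)\nu$-feasible, and its proximity before the update is at most $\frac1{16}+\frac4{15}<\frac13$.

The update divides the new matrix $V$ by $s=\sqrt{1-\theta}>0.9$. Since $\sqrt n(1-s)=\sqrt n\,\theta/(1+s)<0.1$, the proximity becomes

$$\Big\|E-\frac Vs\Big\|\le\frac{\|E-V\|+\sqrt n(1-s)}{s}<\frac{1/3+0.1}{0.9}<\frac12.$$

For a centering step with $\sigma\le\frac12$, Lemma 3 gives $\|Q\|\le\sigma/2$. So Lemma 2 applies again, and (4) yields

$$\sigma(X^+,S^+;\mu)\le\frac{\sigma}{2-\sigma}.$$

This increasing function maps $\frac12\mapsto\frac13\mapsto\frac15\mapsto\frac19$. Thus at most three centering steps restore $\sigma\le\frac18$, and the lemma follows by induction. $\square$

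### 3.4. Complexity Analysis

**Theorem 5.** *Assume (7), let $0<\varepsilon\le M$, and put*

$$N=\frac{160}{3}\,n\log\frac{\max\{n\xi^2,\|r_p^0\|,\|r_d^0\|\}}{\varepsilon}.$$

*(a) Algorithm 1 finds an $\varepsilon$-solution of (P) and (D) after at most $\max\{2,N\}$ inner iterations.*

*(b) It stops, with an $\varepsilon$-solution, after fewer than $N/2+7$ inner iterations.*

Part (a) is [5, Theorem 17], amended for $N<2$ as Example 1 below requires. For $\varepsilon>M$ no step is taken.

**Proof.** Let $\nu_j$ and $g_j$ be the values of $\nu$ and $\sqrt{X\bullet S/(n\xi^2)}$ after $j$ inner iterations, counting each update as part of the preceding feasibility step. The error of the $j$th iterate is at most $M\max\{g_j^2,\nu_j\}$. By Lemma 4,

$$\nu_j\le(1-\theta)^{\lceil j/4\rceil},\qquad g_0=1,\qquad g_{j+1}\le\tfrac12\big(g_j+\sqrt{\nu_j}\big).\tag{11}$$

Put $q=1-\theta/16$. Bernoulli's inequality gives $\sqrt{1-\theta}\le1-\theta/2\le q^8$, so $\sqrt{\nu_j}\le q^{8\lceil j/4\rceil}$. Note also that $Me^{-\theta N/8}=\varepsilon$, and that

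$$\tfrac12(1+z^3)\le z\qquad\text{for }\tfrac23\le z\le1,\tag{12}$$

because $2z-1-z^3=(1-z)(z^2+z-1)$.

(a) For $j\ge1$ we have $\sqrt{\nu_j}\le q^{j+4}$. From (11), $g_1\le1$ and $g_2\le1-\theta/4\le q^3$. Induction, using (11) and (12) with $z=q$, gives $g_j\le q^{j+1}$ for all $j\ge2$. For these $j$ the error is at most

$$Mq^{2(j+1)}\le Me^{-\theta(j+1)/8}.$$

So the iterate with $j=\max\{2,\lfloor N\rfloor\}$ is an $\varepsilon$-solution, unless the algorithm has already stopped with one.

(b) For $j\ge0$ we have $\sqrt{\nu_j}\le q^{2j}$. The same induction, started at $j=0$ and with $z=q^2$, gives $g_j\le q^{2(j-3)}$. For $j\ge N/2+3$ the error is then at most $Me^{-\theta(j-3)/4}\le\varepsilon$. Hence every main iteration starts at an index $j<N/2+3$, and by Lemma 4 it ends at most four steps later. $\square$

**Example 1.** The number 2 in part (a) cannot be lowered. Take $n=m=1$ and $A_1=b=C=\xi=1$. Then (7) holds with $(X^*,y^*,S^*)=(1,1,0)$, and $M=1$. The starting point is feasible and has $V=E$, so the first step is zero and the duality gap remains 1. At least two steps are therefore needed for every $\varepsilon<1$, whereas $N\to0$ as $\varepsilon\to1$.

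## 4. Conclusion

For fixed $\mu$, a step covered by Lemma 2 moves the eigenvalues of $V$ halfway to 1, apart from a one-sided loss controlled by $\|Q\|^2$. This is the content of (6). Together with one bound on $\|Q\|$, it handles both kinds of steps in Kheirfam's algorithm. Under the original assumption (7), it proves the original iteration bound, with the necessary allowance of two steps, and shows that three centering steps per main iteration suffice in place of seven.
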